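# A Largest-Coordinate Proof of the Boundary Decomposition Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

The boundary decomposition method of Zheng and Wang recovers the nadir objective vector from Tchebycheff subproblems in which one weight is zero. Its main theorem says that a Pareto-optimal vector with the worst value of one objective uniquely solves an explicit subproblem of this kind if and only if it is cone-optimal. This paper gives a direct proof, whose core is one chain of inequalities at the largest coordinate of a difference vector. The theorem needs a condition that the original proof uses implicitly: restricting the subproblem to the Pareto front must not raise its infimum. This condition is necessary for the conclusion, and we show that it can be omitted whenever the set of feasible objective vectors is closed. The same coordinate also yields cone optimality from bounded trade-offs, for a slightly larger parameter range than in the original paper.

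## 1 Introduction

Consider a multi-objective optimization problem with $m\ge2$ objectives,

$$\min_{\mathbf x\in\Omega}\ \mathbf f(\mathbf x)=(f_1(\mathbf x),\dots,f_m(\mathbf x))^\intercal. \tag{1}$$

We work in the set $Y=\mathbf f(\Omega)\subset\mathbb R^m$. Optimality and uniqueness always refer to objective vectors.

**Definition 1.** *Write $\mathbf y\le\mathbf z$ if $y_j\le z_j$ for all $j$. If also $\mathbf y\ne\mathbf z$, then $\mathbf y$ **dominates** $\mathbf z$, written $\mathbf y\prec\mathbf z$.*

**Definition 2.** *A vector of $Y$ is **Pareto-optimal** if no vector of $Y$ dominates it. These vectors form the **Pareto front** $PF$.*

**Definition 3.** *A **critical point** of $f_i$ is a vector $\mathbf c\in PF$ with $z_i\le c_i$ for all $\mathbf z\in PF$. The $i$-th coordinate of the **nadir objective vector** is then $z_i^{nad}=c_i$.*

Finding a critical point means optimizing over $PF$, which is not given explicitly. Zheng and Wang [1] search instead over the weights of a scalar subproblem, with the $i$-th weight fixed at zero. Their main theorem [1, Theorem 2] asserts that a cone-optimal critical point is not lost by discarding this weight. The guarantee for their bilevel method rests on it.

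This paper proves that theorem from the definitions. No cited result is used in any proof. The contributions are as follows:

- A direct proof. Compare a cone-optimal critical point of $f_i$ with any other Pareto-optimal vector. The objective that worsens most is never $f_i$, and its term alone raises the value of the subproblem. This gives optimality and uniqueness together.
- The exact scope. We identify the existence condition without which the theorem fails, and show that it can be omitted in the setting of the original proof and for every closed $Y$. We then derive the bilevel guarantee for solvable subproblems, a sufficiently low reference point, and a cone-optimal critical point.

## 2 Related Works

**Scalarization.** The use of reciprocal weights to make a chosen point optimal for a Tchebycheff function goes back to Bowman [3]. Steuer and Choo [4] and Kaliszewski [5] add a multiple of the sum of the objectives, which excludes dominated minimizers. Kaliszewski also relates this multiple to proper optimality in the sense of Geoffrion [6]. Lemma 1 and Theorem 3 below are versions of these classical arguments. The compactness argument in Theorem 2 is also standard [7].

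**Nadir Computation.** Ehrgott and Tenfelde-Podehl [8] obtain nadir values from problems with one objective removed. Boundary decomposition, the main theorem, and the bilevel formulation are due to Zheng and Wang [1], who later applied the method to discrete problems [2].

The closest proof, and the simplest earlier one known to us, is in [1, Appendix F.3]. It argues by contradiction. It takes a minimizer that beats the critical point and invokes a separate theorem to make it Pareto-optimal. It then determines the signs of all transformed coordinate differences, deduces an inequality between coordinate sums, extracts a further index from that inequality, and transforms back. The case of a tie is not argued separately. Here the index is named at the outset, and the single chain (7) replaces the sign analysis, the comparison of sums, and the contradiction. Dominated vectors are handled by monotonicity, as in [1].

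## 3 Methodology

We state the results for one subproblem first and then for the bilevel problem. Appendix A contains the proofs.

### 3.1 Boundary Subproblem

Fix $0<\alpha<1$ and an index $i$. For $\mathbf z\in\mathbb R^m$, put

$$\bar z=\frac1m\sum_{j=1}^m z_j,\qquad \tilde z_j=(1-\alpha)z_j+\alpha\bar z. \tag{2}$$

The map $\mathbf z\mapsto\tilde{\mathbf z}$ is linear. It preserves the mean, so $\mathbf z$ can be recovered from $\tilde{\mathbf z}$. Since a dominating vector has a strictly smaller mean,

$$\mathbf y\prec\mathbf z\quad\Longrightarrow\quad \tilde y_j<\tilde z_j\ \text{ for all }j. \tag{3}$$

**Definition 4** (As in [1]). *A vector $\mathbf c\in Y$ is **cone-optimal** if no $\mathbf z\in Y$ satisfies $\tilde{\mathbf z}\prec\tilde{\mathbf c}$.*

Take a reference point $\mathbf r\in\mathbb R^m$ and a nonzero weight vector $\mathbf w\ge\mathbf 0$ with $w_i=0$. The **boundary subproblem** is to minimize

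$$g(\mathbf z)=\max_{1\le j\le m}w_j(\tilde z_j-r_j)\quad\text{over }\mathbf z\in Y. \tag{4}$$

Let $\beta>0$, and let $\mathbf c\in Y$ satisfy $r_j\le\tilde c_j$ for all $j\ne i$. The weights associated with $\mathbf c$ are

$$w_i=0,\qquad w_j=\frac{\beta}{\tilde c_j-r_j}\quad(j\ne i). \tag{5}$$

For $j\ne i$, the $j$-th term of (4) then equals $\beta+w_j(\tilde z_j-\tilde c_j)$. The statement in [1] permits $r_j=\tilde c_j$, which makes $w_j$ infinite. In that case we read the term as its limit when $r_j\uparrow\tilde c_j$. The limit is $+\infty$, $\beta$ or $-\infty$ according as $\tilde z_j-\tilde c_j$ is positive, zero or negative. The $i$-th term is $0<\beta$. Hence in all cases $g(\mathbf c)=\beta$ and

$$\operatorname{sign}\big(g(\mathbf z)-\beta\big)=\operatorname{sign}\max_{j\ne i}\,(\tilde z_j-\tilde c_j). \tag{6}$$

**Theorem 1** (Main theorem). *Let $\mathbf c$ be a critical point of $f_i$ with $r_j\le\tilde c_j$ for all $j\ne i$. Then $\mathbf c$ uniquely solves the boundary subproblem with weights (5) if and only if $\mathbf c$ is cone-optimal and*

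$$\inf_{Y}g=\inf_{PF}g. \tag{A}$$

The transformation (2) scales all coordinates equally and shifts them equally. So it keeps the largest coordinate in its position, and it does not increase that coordinate. Suppose that $\mathbf c$ is cone-optimal, that $\mathbf z\in PF\setminus\{\mathbf c\}$, and that $d_k$ is the largest coordinate of $\mathbf d=\mathbf z-\mathbf c$. Then

$$d_i\le0<\tilde d_k\le d_k. \tag{7}$$

Thus $k\ne i$, and (6) shows that $\mathbf z$ is strictly worse than $\mathbf c$.

**Lemma 1.** *Take any finite weights allowed in (4), or the weights (5). If $\mathbf y\prec\mathbf z$, then $g(\mathbf y)\le g(\mathbf z)$. The inequality is strict when $0<g(\mathbf z)<\infty$.*

**Theorem 2.** *Condition (A) can be deleted from Theorem 1 in each of the following cases:*

*(a) the subproblem has a minimizer, and every minimizer $\mathbf z$ satisfies $r_j\le\tilde z_j$ for some $j\ne i$;*

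*(b) every vector of $Y\setminus PF$ is dominated by a vector of $PF$;*

*(c) $Y$ is closed.*

Theorem 1 with (A) deleted is the printed statement of [1, Theorem 2]. Case (a) is the setting of its original proof, which takes a minimizer and applies [1, Theorem 1] to it. Case (c) includes all finite problems and all continuous problems on compact domains.

Stating (A) loses no strength. It holds whenever $\mathbf c$ solves the subproblem, so Theorem 1 covers every instance in which the printed statement is true. Section 4 shows that the printed statement fails for some sets $Y$.

### 3.2 Nadir Objective Vector via Bilevel Optimization

**Definition 5** (From [6]). *A vector $\mathbf c\in PF$ is **properly Pareto-optimal with bound** $M>0$ if, whenever $\mathbf z\in Y$ and $z_l<c_l$, some index $j$ satisfies $z_j>c_j$ and $c_l-z_l\le M(z_j-c_j)$.*

**Theorem 3.** *A properly Pareto-optimal vector with bound $M$ is cone-optimal for every $\alpha\in(0,1)$ with*

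$$\alpha<\frac{m}{(m-1)(M+1)}. \tag{8}$$

This range contains the range $\alpha\le m/((m-1)M+m)$ of [1, Theorem 3]. The proof again inspects only the largest coordinate.

Now suppose that $r_j<\tilde z_j$ for all $\mathbf z\in Y$ and $j\ne i$. This holds under the normalization by the ideal vector in [1], where $\mathbf r=\mathbf 0$ and $Y\subset[0,\infty)^m$, except in the trivial case $PF=\{\mathbf 0\}$. Let

$$W=\Big\{\mathbf w\ge\mathbf 0:\ w_i=0,\ \sum_j w_j=1\Big\}.$$

For $\mathbf z\in Y$, let $\mathbf u(\mathbf z)\in W$ be the weight vector (5) associated with $\mathbf z$, with $\beta$ chosen so that the weights sum to one. Given $\epsilon\ge0$ and a minimizer $\mathbf z(\mathbf w)$ of (4) for each $\mathbf w\in W$, the upper-level problem of [1] is

$$\max_{\mathbf w\in W}\ z_i(\mathbf w)-\epsilon\,\big\|\mathbf w-\mathbf u(\mathbf z(\mathbf w))\big\|_2. \tag{9}$$

**Corollary 1.** *Suppose that $r_j<\tilde z_j$ for all $\mathbf z\in Y$ and $j\ne i$, and that (4) has a minimizer for every $\mathbf w\in W$. Suppose that $f_i$ has a cone-optimal critical point, for example a properly Pareto-optimal one whose bound satisfies (8). Then, however the minimizers are selected, the maximum in (9) is attained and equals $z_i^{nad}$. For every maximizer $\mathbf w$, the vector $\mathbf z(\mathbf w)$ is a critical point of $f_i$.*

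When these hypotheses hold for each $i$, the $m$ optimal values form the nadir objective vector.

## 4 Examples

**Condition (A) Cannot Be Dropped in General.** Let $m=i=2$, $\alpha=1/2$, $\beta=1$, $\mathbf c=(0,0)^\intercal$, and

$$Y=\{\mathbf c\}\cup\{(t,2)^\intercal:-2<t\le-1\}.$$

Each point of the segment is dominated by another, so $PF=\{\mathbf c\}$ and $\mathbf c$ is critical. On the segment, $\tilde z_2=(t+6)/4>0$, so $\mathbf c$ is cone-optimal. However, $\tilde z_1=(3t+2)/4<0$ there. By (6), $\mathbf c$ is not a minimizer for any $r_1\le0$.

For $r_1=-1$ there is no minimizer. For $r_1=-1/4$ the function $g$ attains its minimum $0$ on the whole segment, so the existence of a minimizer alone does not suffice either.

**The Bound (8) Is Sharp.** Let $Y=\{\mathbf 0,\mathbf z\}$ with $\mathbf z=(1,-M,\dots,-M)^\intercal$. Then $\mathbf 0$ is properly Pareto-optimal with bound $M$. The largest coordinate of $\tilde{\mathbf z}$ is $1-\alpha(m-1)(M+1)/m$. Hence $\mathbf 0$ is cone-optimal exactly when (8) holds.

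## 5 Conclusion, Limitation, and Future Work

**Conclusion.** The boundary decomposition theorem follows from the fact that averaging a vector with its mean neither moves nor increases its largest coordinate. Condition (A) is exactly what is needed to pass from the Pareto front to all feasible vectors.

**Limitation and Future Work.** The original proof is already elementary, so the gain lies in directness and in the exact hypothesis. Our comparison is with the proof in [1]; the proofs in the discrete sequel [2] were not examined. All results concern exact minimizers and a fixed reference point. Error bounds for approximate lower-level solutions are left to future work.

## A Proofs

### A.1 Proof of Theorem 1

*Proof.* (Sufficiency) Let $\mathbf z\in PF\setminus\{\mathbf c\}$, and let $d_k$ be a largest coordinate of $\mathbf d=\mathbf z-\mathbf c$. By (2), $\tilde d_k$ is a largest coordinate of $\tilde{\mathbf z}-\tilde{\mathbf c}\ne\mathbf 0$. Criticality, cone optimality, and $\bar d\le d_k$ give, in that order,

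$$d_i\le0<\tilde d_k\le d_k.$$

Hence $k\ne i$, and $g(\mathbf z)>\beta=g(\mathbf c)$ by (6).

By (A), it follows that $g\ge\beta$ on $Y$. Any $\mathbf z\in Y\setminus PF$ is dominated by some $\mathbf y\in Y$. Then (6) and (3) give $\tilde c_j\le\tilde y_j<\tilde z_j$ for some $j\ne i$, so again $g(\mathbf z)>\beta$.

(Necessity) A vector $\mathbf z\in Y$ with $\tilde{\mathbf z}\prec\tilde{\mathbf c}$ would differ from $\mathbf c$ and satisfy $g(\mathbf z)\le\beta$ by (6). So the unique minimizer $\mathbf c$ is cone-optimal. It lies in $PF$, which gives (A). $\square$

### A.2 Proof of Lemma 1

*Proof.* By (3), no term of (4) increases when $\mathbf z$ is replaced by $\mathbf y$. Suppose that $0<g(\mathbf z)<\infty$. Terms of zero weight remain $0$, terms of finite positive weight strictly decrease, and terms of infinite weight equal $-\infty$ at $\mathbf y$. So every term of $g(\mathbf y)$ is less than $g(\mathbf z)$. $\square$

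### A.3 Proof of Theorem 2

*Proof.* It suffices to establish (A) when $\mathbf c$ is cone-optimal.

(a) Suppose that $\mathbf y\in Y$ dominates a minimizer $\mathbf z$. By Lemma 1, $\mathbf y$ is also a minimizer, so $r_j\le\tilde y_j<\tilde z_j$ for some $j\ne i$. Then $0<g(\mathbf z)\le\beta$, and Lemma 1 gives $g(\mathbf y)<g(\mathbf z)$, which is impossible. Thus the minimum is attained on $PF$.

(b) This is immediate from Lemma 1.

(c) Fix $\mathbf z\in Y$, and consider the nonempty closed set $L=\{\mathbf y\in Y:\mathbf y\le\mathbf z\}$. For $\mathbf y\in L$, cone optimality gives

$$0\le\max_j(\tilde y_j-\tilde c_j)\le(1-\alpha)\max_j(z_j-c_j)+\alpha(\bar y-\bar c).$$

On $L$, the mean is therefore bounded below, and every coordinate is bounded above. So $L$ is compact. A vector of least mean in $L$ is Pareto-optimal, and case (b) applies. $\square$

### A.4 Proof of Theorem 3

*Proof.* Let $\mathbf c$ be the given vector, let $\mathbf z\in Y\setminus\{\mathbf c\}$, and let $d_k$ be a largest coordinate of $\mathbf d=\mathbf z-\mathbf c$. Pareto optimality gives $d_k>0$, and Definition 5 gives $d_l\ge-Md_k$ for all $l$. Hence $m\bar d\ge(1-(m-1)M)d_k$, and

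$$\tilde d_k\ge\Big(1-\frac{\alpha(m-1)(M+1)}{m}\Big)d_k>0.$$

So $\tilde{\mathbf z}$ does not dominate $\tilde{\mathbf c}$. $\square$

### A.5 Proof of Corollary 1

*Proof.* For every $\mathbf w\in W$, the function $g$ is finite and positive on $Y$. Lemma 1 therefore gives $\mathbf z(\mathbf w)\in PF$. In particular, (A) holds, and the objective of (9) is at most $z_i(\mathbf w)\le z_i^{nad}$.

Let $\mathbf c$ be a cone-optimal critical point. Theorem 1 gives $\mathbf z(\mathbf u(\mathbf c))=\mathbf c$. At $\mathbf w=\mathbf u(\mathbf c)$ the penalty thus vanishes, and the objective equals $z_i^{nad}$. Every maximizer must then satisfy $z_i(\mathbf w)=z_i^{nad}$, so $\mathbf z(\mathbf w)$ is a critical point. $\square$
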